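\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\one}{\mathbf{1}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ring}{\mathcal{O}_N}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\RH}{\mathcal{RH}_\infty}

\title{Scalable robustness of serial consensus on directed graphs: two-hop weights and their cost in speed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Serial consensus coordinates $N$ integrators of order $n$ through the closed loop $(sI+L)^n$. For a symmetric Laplacian $L$, it is known to tolerate unstructured $\Hinf$ perturbations of a size that does not depend on $N$. We determine how far this extends to directed graphs, when $L$ has nonnegative weights that may be designed for the graph at hand. If $R\ge1$ of the agents are roots of a spanning tree, the best margin is of order $\sqrt{R/N}$ for each fixed $n$, and weights that reach two hops attain this order. Every strongly connected graph therefore admits a size-independent margin. Two hops are needed, since the best one-hop weights on the directed ring give a margin of order $N^{-1/2}$. We also determine the cost in speed. On the directed ring, with bounded gains and any fixed number $q\ge2$ of hops, the smallest time constant compatible with a fixed and sufficiently small margin $\mu$ is $\exp(N^{\Theta(\mu^2)})$ as $N\to\infty$.
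\end{abstract}

\section{Introduction}
High-order consensus protocols with fixed gains can lose stability as a network grows. On a directed ring this happens already for double integrators~\cite{TBS}. Hansson and Tegling~\cite{HT} removed this obstacle with \emph{serial consensus}, whose closed loop is a product of first-order consensus systems. It achieves consensus on every graph with a spanning tree. They also studied the perturbed loop
\begin{equation}
(sI+L)^nX=U_\mathrm{ref}+\Big(\sum_{k=0}^n\Delta_ks^kL^{n-k}\Big)X,
\label{eq:loop}
\end{equation}
where the stable blocks $\Delta_k$ describe errors in the agent model and in the feedback. Their result~\cite[Thm.~6]{HT} implies that consensus persists whenever $\sum_k\|\Delta_k\|_{\Hinf}<1$, for any number $N$ of agents. They call this property scalable robustness. Unlike their stability theorem, it assumes that $L=L^T$.

Some assumption is needed. On the directed ring with equal weights, a perturbation of size $O(N^{-n})$ destroys consensus (Sec.~\ref{sec:examples}). The weights are design variables, however, so the question is whether \emph{some} local choice of them is scalably robust. On a ring, no local choice can be made symmetric.

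We answer this question for the model~\eqref{eq:loop} and Laplacians with nonnegative weights. For each fixed order $n$ we prove the following.
\begin{enumerate}
\item On a graph with $R\ge1$ roots, the best margin is of order $\sqrt{R/N}$, and a two-hop Laplacian attains this order. Scalable robustness is thus possible on a graph family exactly when $R/N$ stays away from zero.
\item On the directed ring, the best margin of a one-hop Laplacian is of order $N^{-1/2}$.
\item On the directed ring, with bounded gains and a fixed number $q\ge2$ of hops, a fixed small margin $\mu$ requires a time constant $\exp(N^{c\mu^2})$ for large $N$. It can be achieved with time constant $\exp(N^{C\mu^2})$.
\end{enumerate}
For comparison, the undirected ring has margin one and time constant $O(N^2)$. On the directed ring, any design in our class with a polynomial time constant has a margin that tends to zero.

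Later work on serial consensus gives size-independent transient bounds on directed graphs in the $\ell_\infty$ norm~\cite{HT2}. These concern the nominal loop, not the margin of~\eqref{eq:loop}. Sensitivity limitations are known for homogeneous networks~\cite{TM} and for symmetric strings~\cite{PY}. Middleton and Braslavsky~\cite{MB} bound disturbance amplification from below in heterogeneous strings with limited range, under a requirement on the settling response. Sufficient conditions for a given directed Laplacian to be sectorial appear in~\cite{KNH}. We know of no earlier result that gives the best margin over all local weights, or its cost in speed.

The closest construction is that of Pates~\cite{Pates}. He bounds a product of scalar transfer functions along a string by giving the controllers widely separated bandwidths, so that their peaks do not overlap. We use the same principle, together with the aggregation of Markov chains over time scales~\cite{CWSC} and the ear decomposition of digraphs~\cite{BG}. Here the object to be bounded is the norm of a full transfer matrix, on a graph with cycles. Our lower bound on the time constant uses a density increment, a strategy that goes back to Roth~\cite{Roth}.

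Sec.~\ref{sec:setup} defines the margin and relates it to a sensitivity function. Sec.~\ref{sec:results} contains the three theorems, Sec.~\ref{sec:examples} gives examples, and Sec.~\ref{sec:conclusion} concludes. The supporting lemmas are proved in the appendix.

\section{Problem Setup}\label{sec:setup}
\subsection{Network model and definitions}
Let $\cG$ be a directed graph on $N$ nodes, with $i\to j$ if agent $i$ measures its state relative to agent $j$. A \emph{root} is a node that can be reached from every node. The spanning tree assumption of~\cite{HT} says that the number $R$ of roots is positive. The roots then form a strongly connected set that no edge leaves. The \emph{directed ring} $\ring$ has the edges $i\to i+1$ modulo $N$.

A \emph{Laplacian} is a real matrix with zero row sums and nonpositive off-diagonal entries. It is \emph{$q$-hop} if $L_{ij}\ne0$ only when $\cG$ has a path of length at most $q$ from $i$ to $j$. Let $\cL_q(\cG)$ be the set of $q$-hop Laplacians that have a simple zero eigenvalue and satisfy $L_{ii}\le1$ for all $i$. For such an $L$, serial consensus uses bounded relative feedback within $nq$ hops~\cite[Prop.~1]{HT}. Its \emph{time constant} is
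\[
T(L)=\max\{1/\operatorname{Re}\lambda:\ \lambda\ne0\text{ an eigenvalue of }L\}.
\]

The norm $\|\cdot\|$ is the Euclidean or the spectral norm. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless we say otherwise. We often use that a nonnegative matrix with row sums at most $a$ and column sums at most $b$ has norm at most $\sqrt{ab}$.

\subsection{The sensitivity function}
For any Laplacian $L$, put
\[
S(s)=s(sI+L)^{-1},\qquad P=S(0)=\lim_{t\to\infty}e^{-Lt},
\]
and let $L^\#=(L+P)^{-1}-P$ be the group inverse. With the sector $\Sigma=\{s\ne0:|\arg s|\le2\pi/3\}$, define
\[
\gamma(L)=\|S\|_{\Hinf},\qquad \hat\gamma(L)=\sup_{s\in\Sigma}\|S(s)\|\in[1,\infty].
\]

The matrix $-L$ generates a Markov chain, which we call the \emph{walk}. It jumps from $i$ to $j$ at rate $-L_{ij}$. For $s>0$, the entry $S_{ij}(s)$ is the probability that the walk from $i$ is at $j$ at an independent exponential time $e_s$ of rate $s$. The rows of the \emph{limit matrix} $P$ are the limiting distributions. A node is \emph{absorbing} if its row of $L$ is zero. If the zero eigenvalue is simple, then $P=\one\psi^T$, where $\psi$ is the stationary distribution.

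\subsection{The robustness margin}
As in~\cite{HT}, $n$th-order consensus means that $x_i^{(k)}(t)-x_j^{(k)}(t)\to0$ for all $i,j$ and all $0\le k<n$.

\begin{definition}[Margin]
For $L\in\cL_q(\cG)$, the margin $\mu_n(L)$ is the supremum of the $r\in(0,1]$ for which~\eqref{eq:loop} achieves $n$th-order consensus for all $U_\mathrm{ref}\in\RH$ and all $N\times N$ blocks $\Delta_k\in\RH$ with $\sum_k\|\Delta_k\|_{\Hinf}<r$.
\end{definition}

By~\cite[Thm.~6]{HT}, $\mu_n(L)=1$ if $L$ is symmetric. In general, the margin is governed by $S$.

\begin{proposition}\label{prop:margin}
Let $L\in\cL_q(\cG)$ and $G_k=S^k(I-S)^{n-k}$. Then $1/\mu_n(L)=\max_{0\le k\le n}\|G_k\|_{\Hinf}$, and
\[
3^{-n}/\hat\gamma(L)\le\mu_n(L)\le2^{n-1}/\gamma(L).
\]
\end{proposition}
\begin{proof}
Call the maximum $m$. Since $G_n(\infty)=I$, we have $m\ge1$. With $V=(sI+L)^nX$, the loop reads $(I-\sum_k\Delta_kG_k)V=U_\mathrm{ref}$. If $\sum_k\|\Delta_k\|_{\Hinf}<1/m$, then $V\in\RH$ by the small-gain theorem. Hence $(I-P)X$ is stable with relative degree at least $n$, which gives consensus.

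Now let $1/m<r\le1$. Choose $k$, $\omega>0$ and a unit vector $u$ with $\|G_k(\im\omega)u\|>1/r$. Since $G_k\one\in\{0,\one\}$, the vector $u$ is not a multiple of $\one$. The all-pass construction in the proof of~\cite[Thm.~8.1]{ZD} gives $\Delta_k\in\RH$ of norm less than $r$ with $\Delta_k(\im\omega)G_k(\im\omega)u=u$. Set the other blocks to zero and take $V=u/(s-\im\omega)+\bar u/(s+\im\omega)$. Then $U_\mathrm{ref}=(I-\Delta_kG_k)V$ is in $\RH$, while $X$ has a pole at $\im\omega$ whose residue is not a multiple of $\one$. Consensus fails, so $\mu_n(L)=1/m$.

The identity $S=\sum_{k=1}^n\binom{n-1}{k-1}G_k$ gives $\gamma(L)\le2^{n-1}m$. For $\operatorname{Re}s>0$, the disc of radius $|s|/2$ about $s$ lies in $\Sigma$. Cauchy's estimate for the derivatives of $(sI+L)^{-1}$ then gives $\|S(s)^k\|\le2^k\hat\gamma(L)$. Expanding $G_k$ yields $m\le3^n\hat\gamma(L)$.
\end{proof}

\section{Main Results}\label{sec:results}
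We first find the best margin on an arbitrary graph. We then use the ring to show that one hop is not enough, and that slow convergence cannot be avoided.

\subsection{Two hops give the optimal order on every graph}
\begin{theorem}\label{thm:graphs}
Let $\cG$ have $N$ nodes and $R\ge1$ roots.
\begin{enumerate}
\item[(i)] There is an $L\in\cL_2(\cG)$ with $\mu_n(L)\ge c\,3^{-n}\sqrt{R/N}$ for all $n\ge1$.
\item[(ii)] For all $n,q\ge1$, every $L\in\cL_q(\cG)$ satisfies $\mu_n(L)\le2^{n-1}\sqrt{R/N}$.
\end{enumerate}
\end{theorem}

We build $L$ from the zero matrix in \emph{steps}. A step replaces $L$ by $L+\varepsilon K$, where $K$ is a Laplacian and $\varepsilon>0$ is small. At the frequencies $s=\varepsilon\sigma$, the new sensitivity function is close to
\[
Y(\sigma)=\sigma(\sigma I+PK)^{-1}P .
\]
We say that the step has \emph{peak at most $\Gamma$} if, throughout $\Sigma$, this inverse exists, $\|Y(\sigma)\|\le\Gamma$, and $KY(\sigma)/\sigma$ is bounded.

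The proof rests on three lemmas. The first says that the peaks of successive steps combine by taking their maximum.

\begin{lemma}[Separation]\label{lem:sep}
Let $\hat\gamma(L)\le\Gamma$, and consider a step with peak at most $\Gamma$. Let $\beta$ be an upper bound on $\Gamma$, $\|K\|$ and $\sup_\Sigma\|KY(\sigma)/\sigma\|$, and let $\tau=\max(1,\|L^\#\|)$. If $0<\delta\le1$ and $0<\varepsilon\le\delta^2/(24\beta^5\tau)$, then $\hat\gamma(L+\varepsilon K)\le\Gamma+\delta$, and the limit matrix of $L+\varepsilon K$ is within $\delta$ of $Y(0)$ in norm.
\end{lemma}

Most steps \emph{release} a set $\cA$ of absorbing nodes. This means that $K_{vv}=1$ for $v\in\cA$ and that all other rows of $K$ vanish. Put $Q=I-(KP)_{\cA\cA}$. Thus $Q_{vv'}$ is the probability that a walk which jumps from $v$ according to $K$, and then follows $L$, is absorbed at $v'$.

\begin{lemma}[Release]\label{lem:release}
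If $\|Q\|\le5/6$, the new limit matrix $P'$ does not depend on $\varepsilon$, and the release has peak at most $\|P'\|+C\|P\|(1+\|P'_{\cA\cdot}\|)$. Here $P'_{\cA\cdot}$ consists of the rows of $P'$ indexed by $\cA$.
\end{lemma}

The task is therefore to keep the column sums of $P$ small. In other words, if one walk starts at each node, the walks must never pile up. The next lemma achieves this along a path, by letting each walk skip most of the absorbing nodes that it passes. This is where the second hop is used.

Fix an integer $h\ge1$. We say that $L$ has \emph{core} $\cC$ if it is two-hop, vanishes outside $\cC\times\cC$, and is irreducible on $\cC$. The core is \emph{spread} if its stationary distribution satisfies
\begin{equation}
\max_v\psi_v<135h/|\cC| .
\label{eq:spread}
\end{equation}
An \emph{ear} of length $\ell\ge1$ is a path that leaves $\cC$, visits $\ell$ distinct nodes outside $\cC$, and returns to $\cC$. Let $\cC'$ be $\cC$ together with these nodes.

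\begin{lemma}[Ear]\label{lem:ear}
Let $L$ have a spread core $\cC$, let $\hat\gamma(L)<\infty$, and take an ear of length $\ell$. There is a sequence of at most $\min\{\ell+1,\,Ch\ell^{1/h}\log(2\ell)\}$ steps, each with peak at most $C\sqrt h$, that leads to a Laplacian with core $\cC'$. If the factors $\varepsilon$ are chosen as in Lemma~\ref{lem:sep}, and the last $\delta$ is small enough, then the new core is spread.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
(i) Take $h=1$. Start from $L=0$ with a single root as the core, so that $\hat\gamma(L)=1$. If the core does not contain all roots, some edge leads from it to another root. A shortest path back to the core completes an ear. We apply Lemma~\ref{lem:ear} repeatedly, until the roots form a spread core.

Next release the other nodes one at a time, in order of increasing distance to the roots. Each jumps to a neighbor that is closer to the roots. In these steps $Q=0$, the column sums of $P$ and $P'$ are at most $135N/R$, and $P'_{\cA\cdot}$ is a single probability vector. By Lemma~\ref{lem:release}, the peaks are at most $C\sqrt{N/R}$.

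There are at most $2N$ steps in all. Lemma~\ref{lem:sep} with $\delta\le1/(2N)$ gives $\hat\gamma(L)\le C\sqrt{N/R}+1$. The final walk has one recurrent class, so the zero eigenvalue is simple. Scaling $L$ to get $L_{ii}\le1$ leaves $\hat\gamma$ unchanged. Proposition~\ref{prop:margin} completes the proof.

(ii) The walk cannot leave the set of roots, so $\psi$ has at most $R$ nonzero entries. Hence $\gamma(L)\ge\|P\|=\sqrt N\|\psi\|\ge\sqrt{N/R}$, and Proposition~\ref{prop:margin} applies.
\end{proof}

\subsection{One hop is not enough}
\begin{theorem}\label{thm:onehop}
For all $n\ge1$ and $N\ge2$,
\[
\frac{c\,3^{-n}}{\sqrt N}\le\sup_{L\in\cL_1(\ring)}\mu_n(L)\le2^{n-1}\sqrt{\frac\pi N}.
\]
\end{theorem}
\begin{proof}
For the lower bound, keep one node absorbing and release the others in order of increasing distance to it. As in the preceding proof, this gives $\hat\gamma(L)\le C\sqrt N$.

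For the upper bound, write $(Lx)_i=a_i(x_i-x_{i+1})$. If some $a_i$ is zero, then $\psi$ is a point mass and $\gamma(L)\ge\sqrt N$. Otherwise $\psi_i$ is proportional to $1/a_i$. Put $\omega=2\pi/\sum_ia_i^{-1}$ and $\theta_i=\omega/a_i=2\pi\psi_i$. These angles sum to $2\pi$, so there is a vector $x$ with $|x_i|=1$ and $x_{i+1}=e^{\im\theta_i}x_i$ around the ring. The vector $f=x+Lx/(\im\omega)$ satisfies $S(\im\omega)f=x$ and
\[
|f_i|=|1+\im\theta_i-e^{\im\theta_i}|/\theta_i\le\pi\psi_i .
\]
Thus $\gamma(L)\ge\sqrt N/(\pi\|\psi\|)$. Multiplying by $\gamma(L)\ge\|P\|=\sqrt N\|\psi\|$ gives $\gamma(L)^2\ge N/\pi$. Both claims now follow from Proposition~\ref{prop:margin}.
\end{proof}

\subsection{The cost in speed}
The design in Theorem~\ref{thm:graphs} uses many time scales and converges very slowly. On the ring, every local design with a size-independent margin is slow.

\begin{theorem}\label{thm:speed}
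Fix $n\ge1$ and $q\ge2$, and let
\[
T_N(\mu)=\inf\{T(L):L\in\cL_q(\ring),\ \mu_n(L)\ge\mu\}.
\]
There are $c,C,\mu_0>0$, depending only on $n$ and $q$, such that for every $\mu\in(0,\mu_0]$ and all $N\ge N_0(n,q,\mu)$,
\[
\exp\big(N^{c\mu^2}\big)\le T_N(\mu)\le\exp\big(N^{C\mu^2}\big).
\]
\end{theorem}

\begin{proof}[Proof of the upper bound]
Fix $h$ and let $N$ be large. The ring is an ear of length $N-1$ on a one-node core. We apply Lemma~\ref{lem:ear} with $\delta=1/N$ and factors $1>\varepsilon_1>\varepsilon_2>\cdots$, which we now estimate.

In this case the construction gives each node its jumps in exactly one step, at rate one in $K$. Hence $L_{ii}\le1$. The formulas~\eqref{eq:release}, \eqref{eq:corerelease} and~\eqref{eq:merge} for $Y$ show that we may take $\beta\le N^C$.

To bound $L^\#$, choose one node in each recurrent class, and let $t_*$ be the largest expected time to hit a chosen node. Given $f$, let $z_i$ be the expected integral of $(I-P)f$ along the walk from $i$, up to that hitting time. Then $L^\#f-z$ is harmonic off the chosen nodes, so it is a combination of absorption probabilities and lies in the range of $P$. Therefore $L^\#f=(I-P)z$ and $\|L^\#\|\le4\sqrt N\,t_*$.

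The construction has a node that stays absorbing until the last step, and that the walk visits with probability at least $1/N$ whenever it passes. (Any node of the reservoir in the proof of Lemma~\ref{lem:ear} will do.) Choosing this node gives $t_*\le2N^2/\varepsilon_j$ after step $j$. Lemma~\ref{lem:sep} therefore allows $\varepsilon_j=N^{-Cj}$ for a large enough $C$.

The final Laplacian has $\hat\gamma(L)\le C\sqrt h$. In particular, $-\lambda\notin\Sigma$ for each nonzero eigenvalue $\lambda$, so $\operatorname{Re}\lambda\ge|\lambda|/2\ge1/(2\|L^\#\|)$. By Proposition~\ref{prop:margin} and the bound on the number of steps,
\[
\mu_n(L)\ge\frac{c\,3^{-n}}{\sqrt h},\qquad\log T(L)\le ChN^{1/h}\log^2N .
\]
Take $h=\lfloor(c\,3^{-n}/\mu)^2\rfloor$, which is positive for small $\mu$. Then $\mu_n(L)\ge\mu$, and $\log T(L)\le N^{2/h}$ for large $N$.
\end{proof}

The idea of the lower bound is as follows. A bound $\gamma$ on the sensitivity forces the walks to spread over a fraction of order $1/\gamma^2$ of the nodes. It also forces these nodes to be avoidable on a somewhat shorter length scale. If there are few time scales, we can repeat this on many length scales. The avoidable nodes would then make up more than all of an interval.

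Fix $\gamma\ge1$, let $N>q$, and take $L\in\cL_q(\ring)$ with $\gamma(L)\le\gamma$. Write $T=T(L)$, and note that $T\ge1/2$. At $s=1/(2NT)$, summing eigenvalues gives $\operatorname{tr}S(s)\le1+NsT=3/2$. On the other hand, $S_{vv}(s)\ge s/(s+L_{vv})$. Hence at most one node has $L_{vv}\le s/4$.

Lift the walk to $\mathbb Z$, where it moves to the right by at most $q$ per jump. There is an interval $I_0$ of $N-1$ nodes whose rates all exceed $1/(8NT)$. The expected time spent in $I_0$ is at most $8N^2T$. All intervals below are integer intervals in $I_0$. Put
\[
M=\lceil\log_2(32N^2T)\rceil,\qquad J=6M(\lceil\log_2N\rceil+2).
\]

For $I=[x,y)$, a set $U$, and $s\ge0$, consider the event that the walk reaches $[y,\infty)$ before time $e_s$ without visiting $U\cap I$. Here $e_0=\infty$. Let $g(I,U,s)$ be the largest probability of this event over the starting nodes in $[x,x+q)$. Given $\eta>0$, we call a pair $(I,U)$ with $U\subset I$ \emph{clear} if $g(I,U,0)\ge1-\eta$.

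\begin{lemma}[Density increment]\label{lem:inc}
There are $\eta>0$ and $A\ge1$, depending only on $q$ and $\gamma$, and an absolute constant $c_0\in(0,1)$, with the following property. If $(I,U)$ is clear and $|I|\ge AJ$, then there is a clear pair $(I',U')$ with
\[
|I'|\ge\frac{|I|}{AJ},\qquad\frac{|U'|}{|I'|}\ge\frac{|U|}{|I|}+\frac{c_0}{q\gamma^2}.
\]
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:speed}]
If $\mu_n(L)\ge\mu$, Proposition~\ref{prop:margin} lets us take $\gamma=2^{n-1}/\mu$. The pair $(I_0,\emptyset)$ is clear. A density cannot exceed one, so Lemma~\ref{lem:inc} can be applied at most $q\gamma^2/c_0$ times in succession. Consequently
\[
N-1\le(AJ)^{1+q\gamma^2/c_0}\le(AJ)^{2q\gamma^2/c_0}.
\]
Since $J\le C\log N\,\log(32N^2T)$ and $A$ does not depend on $N$, we get $\log T\ge N^{c_0/(3q\gamma^2)}$ for all large $N$.
\end{proof}

\section{Examples}\label{sec:examples}
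\subsection{The ring with equal weights}
Let $(Lx)_i=x_i-x_{i+1}$ and $N\ge5$. One eigenvalue is $\lambda=1-e^{2\pi\im/N}$, and $T(L)=1/\operatorname{Re}\lambda$ is of order $N^2$. At $s=\im\sin(2\pi/N)$ we have $|s/(s+\lambda)|=\cot(\pi/N)$. Proposition~\ref{prop:margin} gives $\mu_n(L)\le\tan^n(\pi/N)$. The loop achieves consensus for every $N$, but its margin vanishes quickly.

\subsection{A scalably robust ring}
Let $N=2m+1$, and reverse the labels so that $v\to v-1$. With $h=1$, our construction is, for $p=1,\dots,m$,
\begin{align*}
(Lx)_{2p}&=\varepsilon^p\Big(x_{2p}-\tfrac2{p+1}x_{2p-1}-\tfrac{p-1}{p+1}x_{2p-2}\Big),\\
(Lx)_0&=\varepsilon^{m+1}(x_0-x_{2m}),\\
(Lx)_{2p-1}&=\varepsilon^{m+1+t(p)}(x_{2p-1}-x_{2p-2}).
\end{align*}
Here $\varepsilon=N^{-C}$. The number $t(p)$ is the position, counted from below, of the set containing $p$ among the nonempty sets~\eqref{eq:groups}.

The even agents settle first, on the weighted Ces\`aro means
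\[
x_{2p}=\frac{2}{p(p+1)}\sum_{r\le p}r\,x_{2r-1}.
\]
The odd agents then follow these means, one group at a time. At no stage does a single agent have a large total influence on the others. For large $N$ the margin is at least $c\,3^{-n}$.

\section{Conclusion}\label{sec:conclusion}
With freely designed nonnegative weights, the symmetry assumption in the additive robustness theorem of~\cite{HT} can be replaced by the assumption that a fixed fraction of the agents are roots. The margin then changes by a factor that is independent of $N$, and no weaker assumption on the graph suffices. On the directed ring, this takes two-hop weights and a time constant that is exponential in a power of $N$. The construction uses knowledge of the whole graph, and Theorem~\ref{thm:speed} shows that it marks a limit rather than a practical design.

Our impossibility results concern a single Laplacian with nonnegative weights and unstructured perturbations. We leave open whether signed gains, different Laplacians in the factors, or dynamic feedback can be both fast and scalably robust on the ring. The best margin under diagonal perturbations is also open.

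\appendix
\subsection{Proof of Lemma~\ref{lem:sep}}
Let $s=\varepsilon\sigma\in\Sigma$, and suppose that $(sI+L+\varepsilon K)x=sf$. We show that $\|x\|\le(\Gamma+\delta)\|f\|$. The case $f=0$ also proves that the matrix is invertible.

If $|\sigma|\ge2\beta^3/\delta$, use $x=S(s)f-S(s)Kx/\sigma$. This gives $\|x\|\le\Gamma\|f\|+\frac{\delta}{2\beta}\|x\|$, and the claim follows.

Let $|\sigma|\le2\beta^3/\delta$ and put $e=(I-P)x$. Applying $P$ and $I-P$ to the equation gives
\begin{align*}
Px&=Y(\sigma)(f-Ke/\sigma),\\
e&=\varepsilon(I-S(s))L^\#(\sigma f-Kx).
\end{align*}
The first line implies $\|Kx\|\le\beta|\sigma|\|f\|+2\beta^2\|e\|$. The second then implies
\[
\|e\|\le4\beta^2\varepsilon\tau|\sigma|\|f\|+4\beta^3\varepsilon\tau\|e\|,
\]
so that $\|e\|\le8\beta^2\varepsilon\tau|\sigma|\|f\|$. Hence
\begin{align*}
\|x-Y(\sigma)f\|&\le(1+\beta^2/|\sigma|)\|e\|\\
&\le8\beta^2\varepsilon\tau(|\sigma|+\beta^2)\|f\|\le\delta\|f\|.
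\end{align*}
This proves the claim. Letting $\sigma\to0$ gives the statement about the limit matrix.\qed

\subsection{Proof of Lemma~\ref{lem:release}}
On $\Sigma$ we have $|\sigma+1|\ge\frac{\sqrt3}2\max(1,|\sigma|)$. Since $5/6<\sqrt3/2$, in any induced norm,
\begin{equation}
\|E\|\le\tfrac56\ \Longrightarrow\ \|((\sigma+1)I-E)^{-1}\|\le\frac C{1+|\sigma|}.
\label{eq:neumann}
\end{equation}
The spectral radius of $Q$ is less than one, so the nodes of $\cA$ become transient. The other recurrent classes are unchanged, and the absorption probabilities do not depend on $\varepsilon$. The nonzero rows of $L$ and $K$ are disjoint, so $LP'=KP'=0$.

The nonzero eigenvalues of $PK$ are those of $I-Q$, so $Y$ is defined on $\Sigma$. The vector $x=Y(\sigma)f$ lies in the range of $P$ and solves $\sigma(x-Pf)+PKx=0$. Thus $d=x-P'f$ lies in the range of $P$ and vanishes on the recurrent classes outside $\cA$, which means that $d=P_{\cdot\cA}d_\cA$. On $\cA$ the equation reads $((\sigma+1)I-Q)d_\cA=\sigma(f-P'f)_\cA$. Therefore
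\begin{equation}
Y(\sigma)=P'+\sigma P_{\cdot\cA}((\sigma+1)I-Q)^{-1}(I-P')_{\cA\cdot}.
\label{eq:release}
\end{equation}
Now~\eqref{eq:neumann} bounds $Y$, and together with $KP'=0$ it bounds $KY(\sigma)/\sigma$.\qed

\subsection{Proof of Lemma~\ref{lem:ear}}
Label the ear $u\to\ell\to\dots\to1\to0$, where $u,0\in\cC$ may coincide. The words above and below refer to these labels. Nodes outside $\cC'$ stay isolated and $Y$ is the identity on them, so we ignore them.

\subsubsection{Levels, ranks and jumps}
Put $m=\lceil\ell/(2h)\rceil$ and $B=\lceil m^{1/h}\rceil$. The even nodes in $\{1,\dots,\ell\}$ have \emph{level} $0$. For $1\le k\le h$, the $t$th node of level $k$ is $2h(t-1)+2(h-k)+1$, provided this is at most $\ell$. Its \emph{rank} is the $p\in\{1,\dots,B^k\}$ with $p\equiv t$ modulo $B^k$. The nodes of level $h$ have the ranks $1,\dots,m$. A node of rank one is a \emph{barrier}. In particular, node $1$ is a barrier of level $h$.

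Once released, an odd node $v$ of rank $p$ jumps to $v-1$. The even node $v+1$ jumps to $v$ with probability $2/(p+1)$, and to $v-1$ otherwise. When $u$ is connected to the ear, it jumps to $\ell$ if $\ell$ is even, and acts as the node $\ell+1$ if $\ell$ is odd. All these jumps span at most two hops. A descending walk visits the odd nodes independently, with probabilities $2/(p+1)$, until it is absorbed. It never skips a barrier.

A \emph{run} is a maximal sequence of consecutive nodes of one positive level with ranks $1,2,3,\dots$. A \emph{group} is a nonempty set consisting of the nodes of one run whose ranks lie in
\begin{equation}
\mathbb Z\cap\big((8/9)^{j+1}m,\ (8/9)^jm\big]
\label{eq:groups}
\end{equation}
for one $j\ge0$. Each run has at most $C\log(2\ell)$ groups. The highest group of level $h$ is the \emph{reservoir}. It has $b=\lceil m/9\rceil$ nodes, and no group has more.

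A group with least rank $p_0$ has at most $1+p_0/8$ nodes, each visited with probability at most $2/p_0$. When a group is released, let $Q_0$ be the part of $Q$ due to walks that do not pass through $\cC$. It has zero diagonal, so
\begin{equation}
\text{all row and column sums of $Q_0$ are at most $1/4$.}
\label{eq:Q0}
\end{equation}

\subsubsection{Phases $0,\dots,h-1$}
Phase $k$ releases the nodes of level $k$. Cut the ear just below each barrier of level greater than $k$. These barriers are still absorbing, so no walk passes between the resulting \emph{segments}. For $k=0$, a segment has at most $hB$ even nodes. For $k\ge1$, no run of level $k$ is cut, and a segment contains at most $B$ such runs.

Each step releases, in every segment at once, the lowest remaining even node (if $k=0$) or the lowest remaining group of level $k$ (if $k\ge1$). These phases take at most $ChB\log(2\ell)$ steps, and $\|Q\|\le1/4$ in each.

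We bound the column sums of $P$. An absorbing even node is reached only from itself. Indeed, the odd node above it is absorbing, and the next even node is either absorbing or separated from it by a barrier.

Let $v$ be an absorbing node of level $k\ge1$ and rank $p$. Let $v'$ be the next barrier of level $k$ above it, if there is one. Either $v'$ is absorbing, or an absorbing barrier of higher level separates it from $v$. So no walk from $v'$ or above reaches $v$. The nodes above $v$ in its run are all absorbing.

Take a starting node $i>v$ below $v'$, and let $p'\ge p$ be the rank of the nearest level-$k$ node strictly below $i$. The walk from $i$ descends to $v$ and stops there with probability at most
\begin{equation}
\frac2{p+1}\prod_{r=p+1}^{p'}\frac{r-1}{r+1}=\frac{2p}{p'(p'+1)} .
\label{eq:hit}
\end{equation}
These numbers sum to at most $2$ over $p'\ge p$. Each $p'$ belongs to at most $2h$ starting nodes, and to at most one of each positive level.

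Column $v$ of $P$ therefore has sum at most $1+4h$. By~\eqref{eq:spread}, the columns in the core have sums at most $135h$. The same bounds hold for $P'$. The column sums of $P'_{\cA\cdot}$ are at most $2$. For $k\ge1$ this follows from~\eqref{eq:hit}, and for $k=0$ it holds because $\cA$ has at most one node per segment. By Lemma~\ref{lem:release}, each peak is at most $C\sqrt h$.

\subsubsection{Phase $h$}
Put $w=|\cC|/(72h)$. Call the ear \emph{long} if $b>w$ and \emph{short} otherwise. Since $\ell\le18hb$,
\begin{equation}
|\cC'|\le72hw+18hb\le90h\max(b,w).
\label{eq:size}
\end{equation}

If the ear is long, we first take a step in which $K$ lets $u$ jump into the ear at rate $1/\psi_u$. The core becomes transient, and no walk returns to it, because node $1$ is absorbing. With $P'$ the new limit matrix, we have $PK=P(P-P')$ on the range of $P$, and
\begin{equation}
Y(\sigma)=\frac{\sigma P+P'}{\sigma+1},\qquad KP'=0 .
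\label{eq:corerelease}
\end{equation}
In both cases we then release the groups of level $h$ from below, one per step, until only the reservoir remains.

Suppose that the absorbing ranks are $p_0,\dots,m$. By~\eqref{eq:hit}, a walk that enters the ear from $u$, conditioned on being absorbed during this passage, stops at rank $p$ with probability
\[
\nu_p=\frac p{p_0+\dots+m}\le\frac9{8b}.
\]
For a long ear, $\nu$ is the limiting distribution of a walk in $\cC$. For a short ear that distribution is $\psi$, whose entries are less than $2/w$. In both cases its entries are at most $2/\max(b,w)$.

By~\eqref{eq:size}, walks that visit $\cC$ thus contribute at most $180h$ to a column sum of the limit matrix. Since $|\cA|\le b$, they contribute at most $2$ to a column sum of $P'_{\cA\cdot}$. The other walks are covered by~\eqref{eq:hit}.

For a short ear, $Q=Q_0$. For a long ear, at least $2|\cA|$ ranks are absorbing before $\cA$ is released, and the ranks in $\cA$ are at most $9p_0/8$. The entries of $Q-Q_0$ then lie between $0$ and $9/(16|\cA|)$, so $\|Q\|\le1/4+9/16<5/6$. By~\eqref{eq:corerelease} and Lemma~\ref{lem:release}, all peaks in this phase are at most $C\sqrt h$.

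\subsubsection{The last step}
Let $\cA$ be the reservoir, and let $K$ make its nodes jump at rate one. For a short ear, $K$ also lets $u$ jump into the ear, at a rate chosen below.

The recurrent classes of $L$ are the nodes of $\cA$ and, for a short ear, the core. Write $P=H\Pi$, where the columns of $H$ are the absorption probabilities of these classes and the rows of $\Pi$ are their stationary distributions. Then
\[
Y(\sigma)=H\sigma(\sigma I+\bar L)^{-1}\Pi,\qquad\bar L=\Pi KH,
\]
and $\bar L$ is the Laplacian of a reduced walk on the classes. In both cases we write $\bar L=I-\one\chi^T-E$ with $\chi^T\one=1$ and $E\one=0$. With $\Phi=((\sigma+1)I-E)^{-1}$, multiplication by $\sigma I+\bar L$ verifies that
\begin{equation}
Y=H(\sigma I+\one\chi^T)\Phi\Pi,\qquad KY=\sigma KH\Phi\Pi .
\label{eq:merge}
\end{equation}

For a long ear, $\chi=\nu$ and $E=Q_0(I-\one\nu^T)$. Here $\|\one\nu^T\|^2\le9/8$, so $\|E\|<5/6$ by~\eqref{eq:Q0}. Also $\|\Pi\|=1$ and $\|H\|\le C\sqrt h$.

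For a short ear, choose the rate at $u$ so that the reduced walk leaves the core at rate $\rho=b/(4w)$. It then lands according to $\nu$. Write reduced vectors as $x=(x_\cA,x_c)$, and use the norm $\|x\|_w^2=\|x_\cA\|^2+w|x_c|^2$. With $d=x_\cA-x_c\one$, we have
\[
\chi^Tx=x_c,\qquad Ex=(Q_0d,\ \rho\,\nu^Td).
\]
Since $b\le w$, we get $\|\one\chi^T\|_w^2\le2$ and $\|d\|^2\le2\|x\|_w^2$. Hence
\[
\|E\|_w^2\le2\Big(\frac1{16}+\frac{9w\rho^2}{8b}\Big)\le\frac{17}{64}.
\]
As a map into the weighted space, $\Pi$ has norm at most $\sqrt2$, because $w\|\psi\|^2\le2$. As a map out of it, $H$ has norm at most $C\sqrt h$. Indeed, its reservoir columns have sums at most $1+4h$, and its core column has squared norm at most $|\cC'|\le90hw$.

In both cases, \eqref{eq:neumann} and~\eqref{eq:merge} show that the peak is at most $C\sqrt h$. The resulting Laplacian is irreducible on $\cC'$. Since $B\le2\ell^{1/h}$, and all steps but at most one give new nodes of the ear their jumps, the number of steps is as claimed.

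It remains to check~\eqref{eq:spread}. An unnormalized stationary measure of $\bar L$ is
\[
\phi^T=\tfrac b4\,\nu^T(I-Q_0)^{-1}
\]
on $\cA$, together with mass $w$ on the core if the ear is short. The entries of $\phi$ sum to at least $b/4$. By~\eqref{eq:Q0}, each is at most $\frac9{32}\cdot\frac43=\frac38$.

For a long ear, the entries of $Y(0)$ are therefore at most $3/(2b)$. This is less than $135h/|\cC'|$, as $|\cC'|<90hb$. For a short ear, the total mass is at least $w+b/4\ge|\cC'|/(72h)$. The entries of $Y(0)$ are then at most $27h/|\cC'|$ on $\cA$, and at most $|\cC|\psi_v/|\cC'|<135h/|\cC'|$ on $\cC$. They vanish elsewhere. By Lemma~\ref{lem:sep}, the new stationary distribution satisfies the same strict bound when $\delta$ is small.\qed

\subsection{Proof of Lemma~\ref{lem:inc}}
We need the following consequence of the Phragm\'en--Lindel\"of principle~\cite[Ch.~5]{Tit}. It says that a function bounded in a sector wider than a half-plane cannot behave like a pure delay.

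\begin{lemma}\label{lem:PL}
Given $\alpha\in(\pi/2,\pi)$ and $D>0$, there is a $\Lambda_1$ with the following property. If $F$ is analytic with $|F|\le D$ on $|\arg\zeta|<\alpha$, and $|F(1)|\ge1/16$, then $|F(\Lambda)|\ge e^{-\Lambda/400}$ for some $\Lambda\in[400,\Lambda_1]$.
\end{lemma}
\begin{proof}
Otherwise Montel's theorem gives such an $F$ with $|F(t)|\le e^{-t/400}$ for all $t\ge400$. Take $1<a<2\alpha/\pi$ and put $G(z)=F((1+z)^a)$ on $\operatorname{Re}z\ge0$. For every $r>0$, the function $G(z)e^{rz}$ has exponential type. It is bounded on the positive real axis, and bounded by $D$ on the imaginary axis. The Phragm\'en--Lindel\"of principle, applied in each quadrant and then in the half-plane, bounds it by $D$ throughout. Letting $r\to\infty$ gives $G=0$, which contradicts $G(0)=F(1)$.
\end{proof}

A Neumann series about the imaginary axis shows that $\|S(s)\|\le3\gamma$ for $|\arg s|<\alpha$, where $\alpha=\pi/2+\arctan(1/(2\gamma))$. Take $\Lambda_1$ from Lemma~\ref{lem:PL} for this $\alpha$ and $D=1+12\gamma\sqrt q$. Set
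\[
\eta=e^{-\Lambda_1/400}/32 .
\]
The constant $A$ is chosen last, and is large in terms of $q$ and $\gamma$.

The walk first reaches $[x,\infty)$ at a node of $[x,x+q)$, provided it starts below $x+q$. The strong Markov property and Jensen's inequality therefore give
\begin{align}
g(I,U,s)&\le\textstyle\prod_ig(I_i,U,s),\label{eq:sub}\\
g(I,U,2s)&\ge g(I,U,s)^2,\label{eq:jensen}
\end{align}
for any interval $I$ and disjoint subintervals $I_i$.

For given $U$, $s$ and $p\in(0,1)$, the \emph{$p$-partition} of $I$ is obtained by scanning from the left and ending a piece as soon as its value of $g$ drops below $p$. Write $B^-$ for a piece $B$ without its last node. The pieces $B_1,\dots,B_k$ satisfy
\begin{equation}
\begin{gathered}
g(B_i^-,U,s)\ge p\ \ (i\le k),\quad g(B_i,U,s)<p\ \ (i<k),\\
p^{k-1}\ge g(I,U,s).
\end{gathered}
\label{eq:part}
\end{equation}

Now fix a clear pair $(I,U)$ with $|I|\ge AJ$. A \emph{window} is an interval $W\subset I$, made of an interval $W_1$ followed by an interval $W_2$, such that $|W|\le4|W_1|$ and, for some $s>0$,
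\[
g(W_1,U,s)\ge\tfrac12>g(W_2,U,s).
\]

\subsubsection{Long windows cover a fixed part of $I$}
Take $J$ disjoint intervals of length $d=\lfloor|I|/J\rfloor$ in $I$, and call them \emph{blocks}. A walk that crosses a block visits at least two of its nodes, whose rates are at most one. So each block has $g\le1/4$ at $s=1$. At $s=2^{-M}$ it has
\[
g\ge g(I,U,s)\ge1-\eta-8N^2Ts\ge\tfrac12 .
\]
Each block therefore has a \emph{type} $j\in\{1,\dots,M\}$ such that $g\ge1/2$ at $s=2^{-j}$ and $g<1/2$ at $2s$.

Fix $j$, and take the $\frac12$-partition $B_1,\dots,B_k$ of $I$ at $s=2^{-j}$. By~\eqref{eq:sub} and~\eqref{eq:jensen}, each $B_i^-$ contains at most one block of type $j$. Thus $B_i$ meets at most three. Discard the blocks of type $j$ that meet one of the last $\lceil\log_2N\rceil+2$ pieces. Over all $j$, this discards at most $J/2$ blocks.

A remaining block of type $j$ contains no piece $B_i$ with $i<k$. It therefore meets at most two pieces, one of which, say $B_i$, has length at least $d/2$. Let $i'\ge i$ be the first index with $|B_{i'+1}|\le2|B_{i'}|$. Lengths can double at most $\log_2N$ times in succession, so $i'$ exists and $i'+1<k$.

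Then $W=B_{i'}\cup B_{i'+1}$ is a window, with $W_1=B_{i'}^-$. Its length is at least $d/2\ge|I|/(4J)$. The pieces $B_i,\dots,B_{i'-1}$ have total length at most $|W|$, so the whole block lies within distance $3|W|$ of $W$.

Select disjoint windows from these greedily, longest first, as in Vitali's covering lemma. Each remaining block lies within distance $4|W|$ of a selected window $W$. Hence $9\sum|W|\ge Jd/2\ge|I|/4$. We have found at most $4J$ disjoint windows, each of length at least $A/4$, with total length at least $|I|/36$.

\subsubsection{Each window supplies new avoidable nodes}
Let $W$ be a selected window, with $W_1=[x,y)$, $W_2=[y,z)$ and rate $s$. We claim that there are at most $\Lambda_1$ disjoint intervals $I'\subset W$, and sets $U'$ with $U\cap I'\subset U'\subset I'$, such that
\begin{equation}
g(I',U',0)\ge\tfrac12,\qquad\sum|U'\setminus U|\ge\frac{|W|}{96^2q\gamma^2}.
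\label{eq:claim}
\end{equation}

Let $U^+\supset U$ be the set of nodes in $I$ from which the walk visits $U$ with probability at least $2\eta$. Since $(I,U)$ is clear, the strong Markov property gives $g(I,U^+,0)\ge1/2$.

Let $Z_0$ be the set of nodes in $W_1$ from which the walk reaches $[y,\infty)$ before $e_s$, avoiding $U\cap W_1$, with probability at least $1/2$. It is disjoint from $U$. By~\eqref{eq:sub}, any $q$ consecutive nodes of $W_1$ include one from $Z_0$, so $|Z_0|\ge|W|/(8q)$. If at least half of $Z_0$ lies in $U^+$, then~\eqref{eq:claim} holds with $I'=W$ and $U'=U^+\cap W$.

Otherwise $Z=Z_0\setminus U^+$ has at least $|W|/(16q)$ nodes. Start the walk uniformly on $Z$, and let $\xi\in\mathbb Z$ be its position at time $e_s$. For $V\subset W$ with indicator vector $\one_V$,
\begin{equation}
\Pr(\xi\in V)\le\frac{\one_Z^TS(s)\one_V}{|Z|}\le4\gamma\sqrt{\frac{q|V|}{|W|}} .
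\label{eq:spreadout}
\end{equation}

With probability at least $1/2$, the walk reaches $[y,\infty)$ before $e_s$. Given this, it visits $U$ or has $\xi\in W_2$ with probability at least $1/2$. It visits $U$ with probability less than $2\eta$. Hence $\Pr(\xi\in W_2\setminus U)\ge1/4-2\eta$. Let $y'\in W_2$ be the largest node with $\Pr(y'\le\xi<z)\ge1/16$. Then
\begin{equation}
\Pr(\xi\in[y,y']\setminus U)\ge\tfrac14-2\eta-\tfrac1{16}\ge\tfrac18 .
\label{eq:mass}
\end{equation}

Consider
\[
F(\zeta)=1-\one_Z^TS(s\zeta)\one_{[x,y')}/|Z| .
\]
It is analytic and bounded by $D$ for $|\arg\zeta|<\alpha$. For $\zeta>0$, it is the probability that the position at time $e_{s\zeta}$, taken modulo $N$, lies outside $[x,y')$. In particular $F(1)\ge1/16$, and $F(\zeta)$ is at most the probability of reaching $[y',\infty)$ before $e_{s\zeta}$. Lemma~\ref{lem:PL} gives a $\Lambda\in[400,\Lambda_1]$ with
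\[
g([y,y'),U,\Lambda s)\ge F(\Lambda)-2\eta\ge\tfrac12e^{-\Lambda/400}.
\]
By~\eqref{eq:part}, the $\frac34$-partition of $[y,y')$ at rate $\Lambda s$ has $k\le7\Lambda/400$ pieces.

For each piece $B$, put $I'=B^-$. Call a node of $I'$ \emph{quick} if the walk from it leaves $I'$ before $e_{\Lambda s}$ with probability at least $1/2$. Let $U'$ consist of $U\cap I'$ and the nodes of $I'$ that are not quick. From the best starting node, the event that defines $g(I',U,\Lambda s)$ fails with probability at most $1/4$. Given a visit to $U'$, it fails with probability at least $1/2$. Thus $g(I',U',0)\ge1/2$.

Let $t$ be the largest expected time spent at the quick nodes of $I'$, over all starting nodes. If there are quick nodes, the maximum is attained at one of them. Running the walk from there until $e_{\Lambda s}$ gives $t\le1/(\Lambda s)+t/2$. Hence $t\le2/(\Lambda s)$. The density of $e_s$ is at most $s$, so
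\[
\Pr(\xi\text{ is quick})\le s\,k\,\frac2{\Lambda s}\le\frac{14}{400}<\frac1{24}.
\]
The last nodes of the pieces, together with $y'$, number at most $\Lambda_1$. By~\eqref{eq:spreadout}, they carry probability at most $1/24$ when $A$ is large. By~\eqref{eq:mass}, the union of the sets $U'\setminus U$ then carries probability at least $1/24$. A second use of~\eqref{eq:spreadout} proves~\eqref{eq:claim}.

\subsubsection{Choosing the new pair}
Collect the pairs $(I',U')$ from all selected windows. Add each maximal interval $I'$ of $I$ that they leave uncovered, with $U'=U\cap I'$. Every pair satisfies $g(I',U',0)\ge1/2$.

Refine each pair by its $(1-\eta)$-partition at $s=0$, which has at most $1+1/\eta$ pieces by~\eqref{eq:part}. Delete the last node of each piece, and restrict $U'$ to what is left. This gives at most $A_1J$ disjoint clear pairs and deletes at most $A_1J$ nodes, where $A_1$ depends only on $\Lambda_1$ and $\eta$.

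Put $c_0=1/(108\cdot96^2)$ and $\kappa=c_0/(q\gamma^2)$. The windows have total length at least $|I|/36$, so the clear pairs satisfy
\[
\sum|U'|\ge|U|+3\kappa|I|-A_1J .
\]
Discard those with $|I'|<|I|/(AJ)$, which removes at most $A_1|I|/A$ nodes. Choose $A\ge A_1/\kappa$. Since $|I|\ge AJ$, the remaining pairs have $\sum|U'|\ge|U|+\kappa|I|$, while $\sum|I'|\le|I|$. One of them has density at least $|U|/|I|+\kappa$.\qed

\end{document}
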